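# Privately Finding a Most Frequent Item via Range Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the leading constant, how many users are needed to find a most frequent item under $\varepsilon$-local differential privacy with unrestricted interaction. Users hold i.i.d. samples from a distribution on $k$ items. With probability tending to one, the server must name an item whose frequency is less than $\alpha$ below the largest. For fixed $\varepsilon$, $k\to\infty$ and $\alpha\ge k^{-o(1)}$, the answer is $(1+o(1))\ln k/C(\varepsilon,\alpha)$, where $C$ is the value of an explicit one-user game. Our protocol RangeWalkResponse comes within any fixed factor $1+\gamma$ of this bound, with $O(1)$ bits sent per user and time polynomial in the number of users.

We solve the game in closed form when $\varepsilon\ge2$ and $\alpha\le1/25$, when $\varepsilon\ge4$ and $\alpha\le1/2$, and when $\alpha=1$. For every fixed $\varepsilon$ and $\alpha$, questioning users repeatedly is strictly better than questioning each once, even adaptively. As $\varepsilon\to0$ it halves the number of users. At $\varepsilon=5$ and $\alpha\to0$, the protocol needs about $3.9$ times fewer users than any non-interactive scheme, including the variance-optimal ones.

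## 1 Introduction

In federated analytics a server learns about a population from randomized messages sent by users' devices. A basic task is to discover a popular value, such as a new word, in a very large universe. Privacy creates a *noise floor*: a frequency below which an item cannot be found, however much computation is available.

There are $n$ users, and user $i$ holds $d_i\in[k]$. A protocol is *$\varepsilon$-locally differentially private* ($\varepsilon$-LDP) if, for every transcript $\tau$ and all inputs $d,d'$ that differ in one user,
$$\Pr[\tau\mid d]\le e^\varepsilon\Pr[\tau\mid d'].$$
This is the fully interactive local model [JMNR19]. We write $E=e^\varepsilon$ throughout.

We take the $d_i$ to be i.i.d. from an unknown distribution $\theta$. The *$\alpha$-selection problem* is to output an item $v$ with $\theta_v>\max_w\theta_w-\alpha$. The *error* of a protocol is its largest failure probability over all $\theta$.

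The usual solution estimates every frequency and returns the largest. SubsetSelection [WHW+16, YB18] and asymmetric RAPPOR [EPK14, WBLJ17] estimate a small frequency with variance about $4E/(n(E-1)^2)$. Feldman, Nelson, Nguyen and Talwar [FNNT22] essentially match this with short messages and fast decoding. They explain that the constant matters because it sets the noise floor for discovering frequent items. Their stated aim is to reach the limit imposed by $\varepsilon$ efficiently. To our knowledge that limit was not known for discovery, even of one item.

| protocols | $J$ | $\varepsilon=2$ | $\varepsilon=5$ |
|---|---|---|---|
| non-interactive | $(E-1)^2/(4E)$ | 1.38 | 36.6 |
| adaptive, one message per user | $(E-1)^2/(1+\sqrt{E+1})^2$ | 2.69 | 124.3 |
| unrestricted (RangeWalkResponse) | $(E-1)^2\int_0^\infty \frac{e^{-t}\,dt}{(1+Et)^2}$ | 4.19 | 142.0 |

**Table 1.** In each model, the threshold $\alpha$ for selection with vanishing error is $(1+o(1))\sqrt{2\ln k/(nJ)}$. Here $\varepsilon\ge2$ is fixed, $k\to\infty$, $\ln k=o(n)$ and $n=k^{o(1)}$. Each row is both an upper and a lower bound (see Appendix A).

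**Our main contributions.** Section 2 defines a game whose state consists of four numbers. Let $C_r(\varepsilon,\alpha)$ be its value with $r$ rounds, and let $C=C_\infty$. Our first theorem identifies this value as the information that can be obtained per user.

**Theorem 1.** *Fix $\varepsilon>0$ and $r\in\{1,2,\dots,\infty\}$. Consider $\varepsilon$-LDP protocols in which each user sends at most $r$ messages.*

1. *For all $k\ge2$ and $\alpha\in(0,1]$, solving $\alpha$-selection with error $\delta$ requires*
$$n\ge\frac{(1-\delta)\ln k-\ln2}{C_r(\varepsilon,\alpha)}.$$
2. *Fix $\gamma>0$, and let $k\to\infty$ with $\ln(1/\alpha)=o(\ln k)$. Then $(1+\gamma)\ln k/C_r(\varepsilon,\alpha)$ users suffice for error $o(1)$. The protocol has $O(1)$ rounds, each user sends $O(1)$ bits, and the total computation is $\mathrm{poly}(n)$ real arithmetic operations. The constants depend only on $\varepsilon,r,\gamma$.*

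Our second theorem evaluates the game. Let $H(t)=(1+t)\ln(1+t)-t$.

**Theorem 2.**

*(a) If $\varepsilon\ge2$ and $\alpha\le1/25$, or if $\varepsilon\ge4$ and $\alpha\le1/2$, then*
$$C(\varepsilon,\alpha)=H\big(\alpha(E-1)\big)\int_0^\infty\frac{e^{-t}\,dt}{(1+Et)^2}.$$

*(b) For every $\varepsilon>0$,*
$$C(\varepsilon,1)=\frac{(e^\varepsilon-1-\varepsilon)(e^{-\varepsilon}-1+\varepsilon)}{e^\varepsilon+e^{-\varepsilon}-2},\qquad C(\varepsilon,1)-C_r(\varepsilon,1)=\Theta_\varepsilon(1/r).$$

*(c) As $\varepsilon\to0$, uniformly in $\alpha$, we have $C=(1+O(\varepsilon))\alpha^2\varepsilon^2/4$ and $C_1=(1+O(\varepsilon))\alpha^2\varepsilon^2/8$.*

*(d) For all $\varepsilon>0$ and $\alpha\in(0,1]$, we have $C_2(\varepsilon,\alpha)>C_1(\varepsilon,\alpha)$.*

The case $\alpha=1$ also describes the privacy definition itself. Suppose that many users share a long uniformly random secret. Part (b) is then the exact number of nats per user that an $\varepsilon$-LDP protocol can extract. For small $\varepsilon$ this is asymptotically twice the largest capacity of an $\varepsilon$-LDP channel, and no bounded number of messages per user attains it.

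The gain has a simple source. Privacy requires the log-likelihoods of a user's possible inputs to lie in an interval of length $\varepsilon$. A user who speaks once commits to that interval in one message. Our server instead decodes the item piece by piece. The log-likelihood of the surviving candidates performs a random walk, and rejected candidates are left behind along its path. The user can continue until the *range* of the walk reaches $\varepsilon$. Brownian motion needs expected time $\varepsilon^2/2$ for this, whereas it leaves a fixed interval of length $\varepsilon$ in expected time at most $\varepsilon^2/4$.

The lower bound shows that every protocol can be read in this way. We average a user's likelihoods according to the evidence supplied by all the *other* users. This divides the mutual information exactly into $n$ plays of the game.

Our results concern finding one item. We claim no gain for mean squared error or for listing all frequent items. The protocol addresses users individually, so it does not inherit amplification by shuffling. Outside the ranges in (a) and (b) we have no exact closed form for $C$.

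### 1.1 Related Work

For small $\varepsilon$, the order $\sqrt{\ln k/(n\varepsilon^2)}$ of the noise floor is known from work on heavy hitters [BS15, BNST17, BNS18]. Canonne and Gentle [CG25] study $\ell_\infty$ error for larger $\varepsilon$. Exact constants are known for non-interactive squared error [YB19, PNL23, Pan26] and for the mutual information of one report [WHW+16]. Steinberger [Ste23] uses a pilot stage to attain the efficiency bound for one parameter under sequential interaction. Learning an item one piece at a time is common in heavy hitter algorithms [BNST17, CCD+23].

Joseph, Mao, Neel and Roth [JMNR19] show that interaction does not improve the order of the sample complexity of simple hypothesis testing. Full interaction gives polynomial and even exponential savings on problems adapted from communication complexity [JMNR19, JMR20]. We know of no earlier problem on which full interaction helps and its exact asymptotic value has been found.

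Several ingredients come from elsewhere. Pan [Pan23] proposed accounting for local privacy by the realized range of a user's likelihoods. Describing many-round protocols by concave functions follows Ma and Ishwar [MI13] and Braverman, Garg, Pankratov and Weinstein [BGPW13]. The formula in Theorem 2(b) has the same form as the classical run-length formula for two-sided CUSUM charts [Kem61]. Our codes use Forney's concatenation [For66].

## 2 Preliminaries

A protocol has finitely many transcripts. The transcript so far determines who speaks next, either the server or a user, and all messages are public. Since private coins are independent, the probability of a prefix $\tau$ factors as
$$\Pr[\tau\mid d]=f_0(\tau)\prod_{i=1}^nf_i(\tau,d_i).$$
Only the speaker's factor changes at each step, and its values sum, over the possible next messages, to its previous value. We consider only reachable prefixes. For these, privacy is equivalent to $\max_d f_i(\tau,d)\le E\min_d f_i(\tau,d)$ for every user $i$.

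We now define the game. Think of $x$ as a user's likelihood under the frequent item, $b$ as its likelihood under the background, and $[l,h]$ as an interval containing all of its likelihoods.

**Definition 1.** A *state* is a vector $S=(x,b,l,h)$ with $l>0$, $x,b\in[l,h]$ and $h\le El$. Its *mass* is $m=\alpha x+(1-\alpha)b$, and we put $\Phi(S)=m\ln(m/b)$.

**Definition 2.** A move replaces a state $S$ by finitely many states $S_a$.

- A *speaking move* satisfies $\sum x_a=x$, $\sum b_a=b$, $\sum l_a\le l$ and $\sum h_a\ge h$. It earns nothing.
- A *listening move* has $S_a=\pi_a\cdot(\xi_a,b,l,h)$, where $\pi$ is a positive probability vector and $\sum\pi_a\xi_a=x$. It earns $\sum_a\Phi(S_a)-\Phi(S)$.

**Definition 3.** A *strategy* is a finite tree of moves rooted at $(1,1,1,1)$. Its *reward* is the sum of the earnings of all its moves. We let $C_r(\varepsilon,\alpha)$ be the supremum of the reward over strategies with at most $r$ speaking moves on each path.

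A speaking move with one child is a *widening*. To *listen to the ends* is to make the listening move with $\xi_a\in\{l,h\}$. The legal moves do not depend on $\alpha$.

**Claim 3.** *If a listening move earns $R_\alpha$ at parameter $\alpha$, then*
$$R_\alpha/\alpha^2\le\big(1+(E-1)|\alpha-\alpha'|\big)\,R_{\alpha'}/\alpha'^2.$$
*Moreover, $R_\alpha=(1+O_\varepsilon(\alpha))\,\alpha^2\,\mathrm{Var}_\pi(\xi)/(2b)$.*

*Proof.* The earning is the Jensen gap of $\xi\mapsto\Phi(\xi,b,l,h)$, whose second derivative is $\alpha^2/m$. We have $m\ge l$ and $|\xi-b|\le(E-1)l$. So the masses at $\alpha$ and $\alpha'$ are within a factor $1+(E-1)|\alpha-\alpha'|$ of each other. At $\alpha'=0$ the mass is $b$. ∎

Section 5.2 shows directly that $0<C_1(\varepsilon,1)\le C(\varepsilon,1)<\infty$. Hence $C_r=\Theta_\varepsilon(\alpha^2)$.

## 3 RangeWalkResponse description and analysis

This section proves Theorem 1(2). We lose factors $1-O(\gamma)$, which is enough after rescaling $\gamma$.

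**Preparing a strategy.** Take a strategy with reward at least $(1-\gamma)C_r$. Consecutive listening moves can be merged, and listening at the root earns nothing. After inserting trivial moves, we may therefore assume that there are $r'\le r$ rounds, with $r'$ finite. Each round is a speaking move followed by a listening move.

We may also assume that every listening move has $q$ children of weight $1/q$. To arrange this, round each $\pi_a$ down to a multiple of $1/q$, keep $\xi_a$, and scale the subtree accordingly. Put the remainder in one child with only trivial moves below it. Then divide the children into copies of weight $1/q$. The reward converges to the original one as $q\to\infty$.

By Claim 3, finitely many such strategies achieve reward $R\ge(1-O(\gamma))C_r$ for all $\alpha\in(0,1]$. Thus the size of the strategy is bounded independently of $\alpha$ and $k$.

**The local randomizer.** For now, inputs lie in $[k]\cup\{\bot\}$. Identify each item $d$ with a tuple $(d^1,\dots,d^{r'})$. Round $j$ uses a public code that maps $d^j$ to a word $c_j(d^j)\in\mathbb Z_q^n$. The round ends with the server announcing a guess $\hat v^j$. An item is *live* if it agrees with all guesses so far, and *dead* otherwise.

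Each user occupies a node $S=(x,b,l,h)$ of the strategy, starting at the root. For that user, every input $d$ has a weight $f(d)$, initially $1$. We maintain the invariant that live items have weight $x$, that $\bot$ has weight $b$, and that dead items have weights in $[l,h]$.

Let $S_a$ be the children of $S$. Let $S_{a,u}=(x_{a,u},b_a/q,l_a/q,h_a/q)$, for $u\in\mathbb Z_q$, be the children of $S_a$. For user $i$ in round $j$, put
$$f_{a,u}(d)=\begin{cases}x_{a,\,u+c_j(d^j)_i}&d\text{ live},\\ b_a/q&d=\bot,\\ \big((1-t_d)l_a+t_dh_a\big)/q&d\text{ dead}.\end{cases}$$
Here $t_d\in[0,1]$ solves $f(d)=(1-t_d)\sum l_a+t_d\sum h_a$. In each case $\sum_{a,u}f_{a,u}(d)=f(d)$.

A user with input $d$ sends $(a,u)$ with probability $f_{a,u}(d)/f(d)$. Its weights become $f_{a,u}$, and after the announcement it moves to $S_{a,\,u+c_j(\hat v^j)_i}$. This preserves the invariant.

The probability of a user's whole message sequence telescopes to its final weight. All final weights lie in one interval $[l,h]$ with $h\le El$. The protocol is therefore $\varepsilon$-LDP, whatever the server announces.

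**Decoding.** We analyze the *aided experiment* for a target $v$. In it the server always announces $v^j$, and we record a failure if its decoder would have announced anything else. The real protocol can miss $v$ only when the aided one fails.

**Lemma 4.** *Suppose that each input is independently $v$ with probability $\alpha$ and $\bot$ otherwise. There are random codes, decodable in time $\mathrm{poly}(n)$, for which $n=(1+O(\gamma))\ln k/R$ users give failure probability $\exp(-\Omega(n\alpha^2))$, for every $v$.*

*Proof.* Whatever the codes, users reach each node with probability equal to its mass, independently of one another. If user $i$ sends $(a,u)$, give the symbol $c\in\mathbb Z_q$ the score
$$\ell_i(c)=\ln\frac{q\,m(S_{a,u+c})}{m(S_a)}.$$
In round $j$, the scores of the correct symbols are i.i.d. and at most $\alpha(E-1)$ in absolute value. Their mean is the total earning $R_j$ of that round. For an independent uniform symbol $c$ we have $\mathbb E\,e^{\ell_i(c)}=1$.

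Rounds with $R_j<\gamma R/r'$ carry an empty piece. For the other rounds, divide the users into $N=\lfloor n/n_0\rfloor$ blocks of size $n_0=\lceil K_0\ln\ln k/\alpha^2\rceil$. Let $M_j$ be the largest power of two not exceeding $\exp((1-2\gamma)n_0R_j)$. For a large constant $K_0$, we have $N\le M_j\le\mathrm{polylog}\,k$.

Encode $d^j$ with a Reed–Solomon code over $\mathbb F_{M_j}$ of length $N$ and dimension $\lceil(1-2\gamma)N\rceil$. This code corrects $\gamma N$ errors in polynomial time. In each block, map the field elements to independent uniform words in $\mathbb Z_q^{n_0}$. The server decodes a block by choosing the word with the largest total score.

By Hoeffding's inequality, the correct word scores less than $(1-\gamma)n_0R_j$ with probability $\exp(-\Omega(n_0\alpha^2))$. Incorrect words are independent of the messages. By Markov's inequality, one of them reaches this score with probability at most $M_je^{-(1-\gamma)n_0R_j}\le e^{-\gamma n_0R_j}$.

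The blocks are independent and $n_0\alpha^2\to\infty$. So more than $\gamma N$ of them are wrong with probability at most
$$2^N\exp(-\Omega(Nn_0\alpha^2))=\exp(-\Omega(n\alpha^2)).$$
Finally, the number of available tuples is $\exp((1-O(\gamma))nR)$, which is at least $k$ for the stated $n$. ∎

*Proof of Theorem 1(2).* We may assume $\max\theta\ge\alpha$, since otherwise every output is correct. A pilot round reduces the problem to Lemma 4. Let $\eta\to0$ sufficiently slowly.

The server announces a universal hash function from $[k]$ to $B=\lceil\eta^{-3}\alpha^{-2}\rceil$ buckets. Let $X$ be the sum of $\theta_v\theta_w$ over ordered pairs of distinct colliding items. Then $\mathbb EX\le1/B$, so $X\le\eta^2\alpha^2$ with probability at least $1-\eta$. If a bucket has probability $p$ and its heaviest item has probability $p'$, then $X\ge p^2-pp'\ge(p-p')^2$. Thus $p-p'\le\eta\alpha$ in every bucket.

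Next we estimate all bucket probabilities to within $\eta\alpha$, as in [BS15]. Each pilot user receives public random signs for the buckets and sends the sign of its own bucket by binary randomized response. By Hoeffding's inequality,
$$O\big(\ln(B/\eta)/(\eta\alpha)^2\big)=o(\ln k/\alpha^2)$$
users suffice with probability $1-\eta$. They do not speak again.

Choose the bucket with the largest estimate $\hat p$, and let $v$ be its heaviest item. Then $\theta_v\ge\max\theta-3\eta\alpha$, so $v$ is a correct answer. Also $\hat p\ge(1-\eta)\alpha$ and $|\theta_v-\hat p|\le2\eta\alpha$.

Each remaining user whose item is in this bucket keeps it with probability $\alpha/\max(\alpha,\hat p)$. Every other input is replaced by $\bot$. This only averages weights, so privacy is preserved. The resulting input distribution is within total variation $o(\alpha)$ of the one in Lemma 4.

In the aided experiment, condition on the codes. Users' message sequences are then independent under either input distribution. By privacy, the likelihood ratio between the two is $1\pm o(\alpha)$ for each user. It has mean one, so the product over users has second moment $\exp(o(n\alpha^2))$. Cauchy–Schwarz and Lemma 4 bound the failure probability by $\exp(-\Omega(n\alpha^2))=o(1)$. ∎

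## 4 A matching lower bound

Let $V$ be uniform on $[k]$. Given $V$, each user independently holds $V$ with probability $\alpha$ and a uniform item otherwise. The only correct output is $V$. Fano's inequality gives $I(V;T)\ge(1-\delta)\ln k-\ln2$ for the transcript $T$. Theorem 1(1) therefore follows from the next lemma.

**Lemma 5.** *If every user sends at most $r$ messages, then $I(V;T)\le nC_r(\varepsilon,\alpha)$.*

*Proof.* For a prefix $\tau$, let $b_i,l_i,h_i$ be the average, minimum and maximum of $f_i(\tau,\cdot)$. Put
$$m_i(\tau,v)=\alpha f_i(\tau,v)+(1-\alpha)b_i,\qquad \omega_i(\tau,v)=\frac{f_0(\tau)}k\prod_{j\ne i}m_j(\tau,v),$$
and let $\Omega_i(\tau)=\sum_v\omega_i(\tau,v)$. Add a final step that announces $V$. It sets $\omega_i$ to zero at all other items and changes nothing else.

Assign to each node of this extended protocol tree the state
$$S_i(\tau)=\Big(\sum_v\omega_i(\tau,v)f_i(\tau,v),\ \Omega_ib_i,\ \Omega_il_i,\ \Omega_ih_i\Big).$$
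Privacy makes it a valid state. At the root it is $(1,1,1,1)$, and its mass is the probability $P(\tau)$ of reaching the node.

When user $i$ speaks, $\omega_i$ does not change and $\sum_af_i(\tau a,\cdot)=f_i(\tau,\cdot)$. A sum of minima is at most the minimum of the sum, and the reverse holds for maxima. So this step is a speaking move.

At every other step, $f_i$ does not change and $\sum_a\omega_i(\tau a,\cdot)=\omega_i(\tau,\cdot)$. This is a listening move with $\pi_a=\Omega_i(\tau a)/\Omega_i(\tau)$. It earns
$$\sum_aP(\tau a)\ln\frac{P(\tau a)\,\Omega_i(\tau)}{P(\tau)\,\Omega_i(\tau a)}.$$
We have thus defined a strategy for each $i$, with reward at most $C_r$.

Let $\Pi_i(T)$ be the product of $P(\tau a)/P(\tau)$ over the messages of user $i$ in $T$. Since $\Omega_i$ is unchanged at those messages, the logarithms above telescope along each path. The reward of strategy $i$ is
$$\mathbb E\ln\frac{P(T,V)}{\Pi_i(T)\,\omega_i(T,V)}=\mathbb E\ln\frac{m_i(T,V)}{\Pi_i(T)}.$$
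Now $P(T\mid V)=f_0(T)\prod_im_i(T,V)$ and $P(T)=f_0(T)\prod_i\Pi_i(T)$. Hence the $n$ rewards sum to $I(V;T)$. ∎

## 5 Solving the game

Both of our upper bounds on $C$ use the following criterion.

**Lemma 6.** *Let $U$ be a positively homogeneous function on states such that*

- *(U1) $U\ge0$;*
- *(U2) $\sum_aU(S_a)\le U(S)$ for every speaking move;*
- *(U3) $U+\Phi$ is concave in $x$ when $b,l,h$ are fixed.*

*Then $C\le U(1,1,1,1)$.*

*Proof.* By (U3) and homogeneity, a listening move decreases the total of $U$ by at least its earning. Sum over the tree, using (U2) at speaking moves and (U1) at the leaves. ∎

### 5.1 Moderately large $\varepsilon$

We prove Theorem 2(a). Put $\kappa=E/(E-1)$ and $A=\alpha/\kappa$, and use the linear coordinates
$$z=x-l,\qquad w=h-b,\qquad y=l-b/E,\qquad \beta=b-l.$$
They are nonnegative and satisfy $z\le w+\beta$ and $w\le Ey$. We have
$$b=\kappa(y+\beta),\qquad m=\kappa M\quad\text{with}\quad M=Az+y+(1-A)\beta.$$
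The root has $y=1/\kappa$ and all other coordinates zero.

For $0<s\le E$ define
$$\rho(s)=e^{1/E-1/s},\qquad\mu(s)=\rho(s)/s,\qquad\sigma(s)=s\rho(s)+\int_s^E\rho,$$
and extend them continuously to $s=0$. Then
$$\rho'=\mu/s,\qquad\mu'=\mu/s^2-\mu/s,\qquad\sigma'=\mu,\qquad\rho\le1,\qquad\mu\le e^{1/E-1}.$$
Let $K=H(AE)/E^2$. Since $AE=\alpha(E-1)$, the substitution $1/s=1/E+t$ shows that the formula in Theorem 2(a) equals $K\sigma(0)$.

**Lemma 7.** *For all $\varepsilon$ and $\alpha$, we have $C\ge K\sigma(0)$.*

*Proof.* Fix a small $s_0>0$ and a step $\delta\le s_0^2$ that divides $E-s_0$. At level $s$, every active state has $\beta=0$ and $w=sy$. It is either a *bottom* state, with $z=0$, or a *top* state, with $z=w$. Widen the root to a bottom state of level $s_0$. Then pass from level $s$ to level $s+\delta$ as follows.

- In a top state, widen $h$ until $w=(s+\delta)y$.
- In a bottom state, put $\Delta=y\delta/(s+\delta)$, which is at most $w$. Split the state into $(z,w,y,\beta)=(\Delta,w,y-\Delta,0)$ and the leaf $(0,0,0,\Delta)$. This preserves the totals of $x,b,h$ and lowers that of $l$, so it is a speaking move.

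In both cases the active state then listens to the ends. We stop at level $E$.

Let $Z(s)$ be $\kappa$ times the total of $z$ at level $s$. The total of $z+y$ over active states stays equal to $1/\kappa$. So the total of $\kappa y$ is $Z/s$ on top states and $1-Z-Z/s$ on bottom states. Therefore
$$Z(s+\delta)=Z(s)+\frac{\delta}{s+\delta}\Big(1-Z(s)-\frac{Z(s)}s\Big),\qquad Z(s_0)=0.$$
As $\delta\to0$, this Euler scheme converges to the solution of $sZ'=1-Z-Z/s$. That equation says $(s\rho Z)'=\rho$. The total of $b$ over the final top states thus tends to $Z(E)/E=E^{-2}\int_{s_0}^E\rho$.

On active states consider $\Psi=\Phi-(m-b)=bH(\alpha z/b)$. A listening move increases its total by exactly the earning. A widening of $h$ leaves it unchanged. The bottom splits increase it by $O_{s_0,\varepsilon}(\delta^2)$ per level, and so by $O_{s_0,\varepsilon}(\delta)$ in all. At the end, $\Psi$ equals $bH(AE)$ on top states and zero on bottom states. Letting $\delta\to0$ and then $s_0\to0$ gives reward $K\sigma(0)$. ∎

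The restrictions on $\varepsilon$ and $\alpha$ enter through the next claim and through the bounds $A\le1/2$ and $E\ge7$.

**Claim 8.** *Under the hypotheses of Theorem 2(a), for all $s\in[0,E]$,*
$$K\le\frac{A^2}2,\qquad K\le\frac{A^2(1-A)(1-\mu(s))}{(1+A)^2},\qquad K\sigma(0)\ge A^2+\frac{A^2}{2(1-A)}.$$

*Proof.* Taylor's formula gives $K/A^2=\int_0^1\frac{1-u}{1+AEu}\,du$. Jensen's inequality and $1+AEu\ge2\sqrt{AEu}$ give
$$\frac1{2+2AE/3}\le\frac K{A^2}\le\min\Big(\frac12,\frac2{3\sqrt{AE}}\Big).$$
Also $\sigma(0)\ge\int_1^E(1-1/s)\,ds=E-1-\varepsilon$.

Suppose first that $A\le1/25$ and $\varepsilon\ge2$. Then $1-\mu\ge0.578$ and $(1-A)/(1+A)^2\ge0.887$, and the product exceeds $1/2$. Moreover $\sigma(0)\ge0.59E$, so $K\sigma(0)/A^2\ge0.59/(2/E+2A/3)>1.9$. This suffices.

Otherwise $1/25\le A\le1/2$ and $\varepsilon\ge4$. Now $1-\mu\ge0.625$. The function $\sqrt A(1-A)/(1+A)^2$ is unimodal, because $A$ times its logarithmic derivative is decreasing. It is at least $0.157$ at both endpoints, and $0.625\cdot0.157>2/(3\sqrt E)$. Finally $\sigma(0)\ge0.9E$, so $K\sigma(0)/A^2\ge0.9/(2/E+1/3)>2$. ∎

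**Lemma 9.** *Under the hypotheses of Theorem 2(a), we have $C\le K\sigma(0)$.*

*Proof.* We construct $U$ as a minimum of linear functions. For $0\le\zeta\le s\le E$, let $t=\ln(1+A\zeta)$ and $t_0=\ln(1+A\rho(s))$. Let $G(v)=e^v-1-v$ for $v\ge0$, and $G(v)=0$ for $v\le0$. With $\rho,\mu,\sigma$ evaluated at $s$, define
$$\Lambda_{s,\zeta}=c_zz-c_ww+c_yy+c_\beta\beta,$$
$$c_z=K\sigma-At,\qquad c_w=K\mu\,(s-\zeta),$$
$$c_y=K(\sigma-\zeta\rho)+A\zeta-t,\qquad c_\beta=(1-A)\,G(t-t_0).$$
Put $U=\kappa\min_{s,\zeta}\Lambda_{s,\zeta}$. This function is continuous and homogeneous. Taking $s=\zeta=0$ gives $U(1,1,1,1)\le K\sigma(0)$.

We record three derivatives for $s>0$, writing $D=w-sy$:
$$\partial_\zeta\Lambda=\frac{A^2(\zeta y-z)}{1+A\zeta}+K\mu D+\beta\,\partial_\zeta c_\beta,\tag{1}$$
$$\partial_s\Lambda\big|_{\zeta=0}=K\mu\,(z-D/s),\tag{2}$$
$$\partial_s\Lambda\big|_{\zeta=s}=K\mu\,(z-w)-\frac{A^2(1-A)\mu(1-\mu)}{(1+A\rho)^2}\,\beta\ \le\ K\mu\,(z-w-\beta).\tag{3}$$
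The inequality in (3) is the second bound of Claim 8.

*Condition (U2).* In the original coordinates, the coefficient of $h$ in $\Lambda$ is $-c_w\le0$. Since $c_\beta\le(1-A)(A\zeta-t)$, the coefficient of $l$ is
$$c_y-c_z-c_\beta\ge\zeta(A^2-K\rho)\ge0.$$
So each $\Lambda$ satisfies (U2), and hence so does their minimum.

*Condition (U1).* We have $c_w\ge0$, $w\le Ey$ and $0\le z\le Ey+\beta$. It is therefore enough to show that
$$c_\beta,\qquad c_y-Ec_w,\qquad c_y-Ec_w+Ec_z,\qquad c_\beta+c_z$$
are nonnegative. The first clearly is. The second equals
$$K\Big[\int_s^E\big(\rho(u)-\rho(s)\big)\,du+\zeta\mu\,(E-s)\Big]+(A\zeta-t)\ge0.$$

The third is the value of $\Lambda$ at $(z,w,y,\beta)=(E,E,1,0)$. At this point (1) is nonpositive, because $K\mu(1+A\zeta)\le K(\mu+A\rho)\le A^2$ and $E-s\le E-\zeta$. Also the derivative (3) is zero. So the value does not increase as we raise $\zeta$ to $s$ and then follow the diagonal to $s=\zeta=E$. There it equals $KE^2-H(AE)=0$.

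For the fourth, note that $\min_v[(1-A)G(v)-Av]=A+\ln(1-A)$. Thus
$$c_\beta+c_z\ge K\sigma-At_0+A+\ln(1-A)\ge K\sigma(0)-A^2-\frac{A^2}{2(1-A)}\ge0.$$

*Condition (U3).* Fix a state with $0<z<w+\beta$. We first show that every minimizer satisfies $0<\zeta<s$, by excluding the other cases.

- *The point $s=\zeta=0$.* Moving to $s=\zeta=\delta$ changes $\Lambda$ by $-A^2z\delta+O(\delta^2)$, which is negative for small $\delta$.
- *The edge $\zeta=0<s$.* At a minimizer, (1) gives $K\mu D\ge A^2z$. Then $D>0$, which forces $s<E$. Also $D/s\ge A^2z/(K\rho)>z$. By (2), increasing $s$ lowers $\Lambda$.
- *The edge $0<\zeta=s<E$.* By (3), increasing $s$ lowers $\Lambda$.
- *The point $\zeta=s=E$.* Here (1) gives
$$\frac{1+AE}{A^2}\,\partial_\zeta\Lambda=Ey-z-\frac{K(1+AE)}{A^2E}(Ey-w)+\frac{(1-A)(E-1)}{1+A}\,\beta.$$
The first fraction on the right is at most $1$ and the second is at least $1$. So the right side is at least $w+\beta-z>0$, and decreasing $\zeta$ lowers $\Lambda$.

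Now fix a minimizer. Keep $s$ fixed and write $\Lambda_t$ for $\Lambda_{s,\zeta}$. We have
$$\Lambda_t+Mt=k_0+k_1e^t+(1-A)\beta\,\big(G(t-t_0)+t\big),$$
where $k_0,k_1$ do not depend on $t$. The right side is concave as a function of $e^t$, because the last bracket is a logarithm continued by its tangent line. Since $\partial_t\Lambda=0$ at the minimizer, for small $|v|$ we obtain
$$\Lambda_{t+v}\le\Lambda_t+M(e^v-1-v).$$

Change $z$ to $z+\delta$, so that $M$ becomes $M'=M+A\delta$, and choose $v=\ln(M'/M)$. For small $|\delta|$ the parameter $t+v$ is feasible. Its coefficient of $z$ is $c_z-Av$, so
$$\frac{U(z+\delta)}\kappa\le\frac{U(z)}\kappa+c_z\delta+(M'-M)-M'\ln\frac{M'}M.$$
Up to an affine function of $z$, we have $\Phi=\kappa M\ln M$. Hence near every interior point, $U+\Phi$ lies below an affine function that touches it there. A continuous function on an interval with this property is concave.

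Lemma 6 completes the proof. ∎

### 5.2 A shared secret and small $\varepsilon$

*Proof of Theorem 2(b).* Let $\alpha=1$ and $\varphi(t)=t-1-\ln t$. The claimed value $c$ satisfies $1/c=1/\varphi(E)+1/\varphi(1/E)$. Put
$$\Psi^+=x\varphi(h/x),\qquad\Psi^-=x\varphi(l/x),\qquad\lambda=c/\varphi(E),$$
$$U=cx-\lambda\Psi^+-(1-\lambda)\Psi^-.$$
Both $\Psi^\pm$ are convex and homogeneous, and neither decreases under widening. This gives (U2). Both differ from $\Phi$ by an affine function of $x$. So $U+\Phi$ is affine in $x$, which gives (U3).

For (U1) we may widen until $h=El$. Then $U$ is concave in $x$ and vanishes at $x=l$ and at $x=h$. Hence $C\le c$.

For the lower bound, repeat the following $r$ times: widen the interval by a factor $e^{\varepsilon/r}$ at an end where $x$ sits, and then listen to the ends. Listening lowers the total of $U$ by exactly the earning. Each widening lowers $U$ by $O_\varepsilon(x/r^2)$, and the total of $x$ in each round is $1$. At the leaves $U=0$. Thus $C_r\ge c-O_\varepsilon(1/r)$.

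It remains to bound the gap from below. Consider any $r$-round strategy with reward $R$. At a speaking move let $\Delta=\sum h_a-h$. Then
$$R\le\sum_{\rm leaves}\Psi^+\le\sum_{\rm leaves}(h-x)=\sum\Delta.$$
We have $\partial_h\Psi^+=1-x/h$ and $h+\Delta\le Ex$. So each speaking move lowers the total of $U$ by at least $\lambda\Delta^2/(2Ex)$. The sum of $x$ over speaking nodes is at most $r$. Cauchy–Schwarz gives $c-R\ge\lambda R^2/(2Er)$. Since $C_r\ge C_1>0$, as computed next, $c-C_r=\Omega_\varepsilon(1/r)$. ∎

*Proof of Theorem 2(c).* Let $\alpha=1$. In a one-round strategy it is best to widen each child to $h=El$ and listen to the ends. Scaling to $l=1$, the earning per unit of $x$ is
$$\frac{E\varepsilon}{E-1}\Big(1-\frac1x\Big)-\ln x.$$
This is largest at $x=E\varepsilon/(E-1)$, and one widening of the root attains the maximum. Hence
$$C_1(\varepsilon,1)=\varphi\big(E\varepsilon/(E-1)\big)=(1+O(\varepsilon))\,\varepsilon^2/8.$$
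Part (b) gives $C(\varepsilon,1)=(1+O(\varepsilon))\varepsilon^2/4$. By Claim 3, $C_r(\varepsilon,\alpha)$ is within a factor $e^\varepsilon$ of $\alpha^2C_r(\varepsilon,1)$. ∎

### 5.3 A second message always helps

*Proof of Theorem 2(d).* A speaking move at the root is a probability distribution, with weights $b_a$, on the compact set of states with $b=1$. Its only constraint is that the mean of $x$ is $1$, since the conditions on $l$ and $h$ are then automatic. The earning from listening to the ends is continuous. By Carathéodory's theorem, $C_1$ is attained. Since $C_1>0$, an optimal strategy has a child with $l<x<h$.

Suppose that $b<h$ in this child. Replace $h$ by some $h'$ with $\max(x,b)<h'<h$, and listen to the ends. In the branch with $x=h'$, widen to $h$ and listen to the ends again. This produces the same distribution of $x$ as the original strategy, and so the same reward.

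In the other branch, where $x=l$, we have $h'/E<l$. Widening down to $h'/E$ and listening to the ends earns a further positive amount.

If $b=h$, raise $l$ slightly instead and argue symmetrically. ∎

## Appendix A The entries of Table 1

Here $\varepsilon\ge2$ and $\alpha\to0$. By Theorem 1, the last two rows follow once we show that $C_r=(1+o(1))\alpha^2J/2$. For $r=\infty$ this is immediate from Theorem 2(a).

**One message per user.** By Claim 3, $J$ is the supremum of $\sum_a(h_a-x_a)(x_a-l_a)/b_a$ over speaking moves at the root. Put $P=E-1/E$, $Q=1-1/E$ and $\nu=(\sqrt P-\sqrt Q)^2$. We claim that every state satisfies
$$(h-x)(x-l)\le\nu\,b\,(x-b/E).$$
We may assume $l=1$ and $h=E$. The right side is concave in $b$, so it is enough to check $b=E$ and $b=1$. The first case holds because $\nu\ge Q$ when $E\ge3$. In the second case put $u=x-1/E$. The claim becomes $(P-u)(u-Q)\le\nu u$, which is the AM–GM inequality.

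Dividing by $b$ and summing gives $J\le\nu Q=(E-1)^2/(1+\sqrt{E+1})^2$. Equality holds for the split of the root into positive multiples of $(1/E+\sqrt{PQ},1,1,E)$ and $(1,E,1,E)$.

**No interaction.** Use the instance of Section 4 and condition on any public coins. For a message $a$ of one user, let $L_v(a)$ be its probability under input $v$ divided by its probability under a uniform input.

As $v$ varies, $L_v(a)$ has mean $1$ and lies in some interval $[l,El]$. Its variance is at most $(El-1)(1-l)\le J$, where $J=(E-1)^2/(4E)$. The information about $V$ in the message is the average of $H(\alpha(L_v(a)-1))$, which is at most $(1+o(1))\alpha^2J/2$. Messages are independent given $V$, so Fano's inequality gives the lower bound.

For the upper bound, asymmetric RAPPOR estimates $\theta_v$ by an average of $n$ bounded i.i.d. unbiased terms of variance $1/J+O_\varepsilon(\theta_v)$ [WBLJ17]. Fix a small $\eta>0$. By Bernstein's inequality, with probability $1-o(1)$ all items of frequency at most $\eta$ have error at most $(1+O(\eta))\sqrt{2\ln k/(nJ)}$. The at most $1/\eta$ other items, and one fixed most frequent item, have error $O_P(n^{-1/2})$. Returning the largest estimate therefore attains the first row.
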